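# Manipulability without determinacy

Claude

*Autonomous unpublished manuscript*

An expert predicts, one period at a time, a process with finitely many outcomes. Shmaya (2008) proved that every Borel test that accepts a true expert can be manipulated by an ignorant one. I ask how far beyond Borel tests this principle extends. Suppose the expert may submit a defense after the data are in, which makes the test analytic. Then the principle holds if and only if every uncountable coanalytic set contains a perfect set. With dependent choice in place of the axiom of choice, the principle for all tests is equiconsistent with an inaccessible cardinal, far less than determinacy requires. Granted that consistency, it does not follow from the perfect set property for all sets. Finally, every analytic test that accepts the truth can be manipulated on a comeager set of realizations. Under the continuum hypothesis, some universally measurable test that accepts the truth catches every ignorant expert on a comeager set.

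KEYWORDS. Forecasting, expert testing, perfect set property, Solovay's model.
JEL CLASSIFICATION. C65, C72, C73.

## 1. Introduction

An expert announces each period a probability distribution over that period's outcome. An inspector, having seen all the announcements and all the outcomes, passes him or fails him. She wants a test that an expert who knows the process is likely to pass, and that an expert who knows nothing cannot count on passing.

Shmaya (2008) shows that no Borel test does both, and that under the axiom of choice some non-Borel test does. His impossibility proof rests on the determinacy of Blackwell games. He remarks that it extends to all tests in a set theory in which all such games are determined.

Many natural procedures fall between his two theorems. Suppose the inspector grants a right of defense. When the data are in, the expert may submit an explanation, such as a complete model that agrees with his announcements, and a Borel rule decides whether the explanation is adequate. The pass set is then analytic and need not be Borel. Is such an inspection manipulable? More generally, is manipulability really a matter of determinacy?

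Theorem 1 answers the first question. The manipulability of analytic tests is equivalent to the perfect set property for coanalytic sets. It is therefore undecidable in ZFC, granted the consistency of an inaccessible cardinal. Theorem 2 answers the second. All tests that accept the truth are manipulable in Solovay's model, and the inaccessible cardinal behind that model is necessary.

These results might suggest that an uncountable set without perfect subsets, which is what Shmaya's non-manipulable test uses, is the only obstacle to manipulation. Theorem 3 refutes this. A suitable ultrafilter yields a non-manipulable test by a short formula, even in a model that has no such set of reals.

Theorem 4 concerns how often an ignorant expert can be caught. Shmaya's Remark 6 contrasts his test with the infinite-horizon test of Olszewski and Sandroni (2009), which catches the expert on a comeager set of realizations. I show that no analytic one-period test matches this, and that under the continuum hypothesis a universally measurable one does.

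Section 2 states the results and Section 3 discusses earlier work. Section 4 develops the tools, Sections 5–8 prove the theorems, and Section 9 concludes.

## 2. Manipulable tests and screening tests

I work in ZFC unless stated otherwise. DC is the axiom of dependent choice.

Let $S$ be a finite set of at least two outcomes. A *realization* is a sequence $s\in S^{\mathbb N}$, and $s|_n$ is its initial segment of length $n$. The empty sequence is $e$. A *prediction rule* is a function $f:S^{<\mathbb N}\to\Delta(S)$. It induces a measure $\mu_f$ on realizations, and its predictions along $s$ are $f^s=(f(s|_0),f(s|_1),\dots)$. A *strategy* is a Borel probability measure $\xi$ on prediction rules.

A *test* is any function $T:\Delta(S)^{\mathbb N}\times S^{\mathbb N}\to\{0,1\}$. The rule $f$ *passes over* $s$ if $T(f^s,s)=1$, and *fails* otherwise. As in Shmaya (2008), a set that may not be measurable has probability at least $r$ if it contains a Borel set of probability at least $r$.

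**Definition 1.** A test *accepts the truth with probability* $1-\epsilon$ if, for every rule $f$, the realizations over which $f$ passes have $\mu_f$-probability at least $1-\epsilon$.

**Definition 2.** A test is *$\epsilon$-manipulable* if there is a strategy $\xi$ such that, for every $s$, the rules that pass over $s$ have $\xi$-probability at least $1-\epsilon$. The *manipulation principle* holds for a class of tests if, for all $\epsilon\ge0$ and $\delta>0$, every test in the class that accepts the truth with probability $1-\epsilon$ is $(\epsilon+\delta)$-manipulable.

**Definition 3.** A strategy $\xi$ is *caught over* $s$ if the rules that fail over $s$ have $\xi$-probability 1. A test *screens* if it accepts the truth with probability 1 and every strategy is caught over some realization. It *screens generically* if, moreover, every strategy is caught over a comeager set of realizations.

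A test that screens is not $\epsilon$-manipulable for any $\epsilon<1$. Shmaya's Theorem 1 is the manipulation principle for Borel tests.

I classify a test by its pass set $T^{-1}(1)$. A test is *analytic* if passing means that $(p,s,y)\in B$ for some defense $y\in\mathbb N^{\mathbb N}$, where $B$ is Borel. It is $\mathbf\Pi^1_2$ if passing means that for every objection $x\in\mathbb N^{\mathbb N}$ there is a reply $y\in\mathbb N^{\mathbb N}$ with $(p,s,x,y)\in B$, where $B$ is Borel. Analytic tests are $\mathbf\Pi^1_2$.

**Theorem 1.** *The following are equivalent.*

*(i) No analytic test screens.*

*(ii) The manipulation principle holds for $\mathbf\Pi^1_2$ tests.*

*(iii) Every uncountable coanalytic set of reals contains a nonempty perfect set.*

The principle for analytic tests lies between (ii) and (i), so it is equivalent to them as well.

**Theorem 2.** *(a) After the Lévy collapse of an inaccessible cardinal, the manipulation principle holds for all tests definable from reals and ordinals. In the inner model $L(\mathbb R)$ of that extension it holds for all tests.*

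*(b) The following theories are equiconsistent:*

- *ZFC + "there is an inaccessible cardinal";*
- *ZF + DC + "the manipulation principle holds for all tests";*
- *ZF + DC + "no analytic test screens."*

For the next theorem let $S=\{0,1\}$. Let $n_0<n_1<\cdots$ be the periods in which the outcome is 1, and put $n_{-1}=-1$. Call period $n_k$ a *surprise* if
$$\prod_{n_{k-1}<n\le n_k}p_n[s_n]\le 2^{-k}.\tag{1}$$
The product is the probability that the expert gave to the waiting time that just ended. For an ultrafilter $U$ on $\mathbb N$, let $T_U$ be the test that fails the expert exactly when the set of surprises belongs to $U$.

A free ultrafilter is a *Q-point* if, for every partition of $\mathbb N$ into finite sets, it has a member that meets each piece at most once.

**Theorem 3.** *Let $S=\{0,1\}$. In ZF + DC, the test $T_U$ screens for every Q-point $U$. Consequently, if an inaccessible cardinal is consistent, then so is ZF + DC + "every uncountable set of reals contains a nonempty perfect set" + "some test screens."*

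**Theorem 4.** *(a) If an analytic test accepts the truth with probability $1-\epsilon$, then for every $\delta>0$ some strategy passes with probability at least $1-\epsilon-\delta$ over every realization in a comeager set. In particular, no analytic test screens generically.*

*(b) Let $S=\{0,1\}$. Under the continuum hypothesis, some universally measurable test screens generically. If every real is constructible, this test can also be taken to be $\mathbf\Pi^1_2$.*

## 3. Related literature

### 3.1 *Manipulable tests*

Sandroni (2003) and Olszewski and Sandroni (2008) prove manipulability for tests that reject in finite time and do not use later predictions. Vovk and Shafer (2005) show that a randomizing forecaster can hold down the capital of a gambler who bets against him. Lemma 1 below is a version of their result.

Vovk and Shen (2010) show, for binary outcomes, that an analytic set of prediction–outcome sequences that is unlikely under every rule can be bet against. Together, these two papers handle tests whose *fail* set is analytic. The tests of Theorem 1(i) have an analytic *pass* set.

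For larger classes, the only manipulability result I know is Shmaya's Remark 5, which assumes Blackwell determinacy. Martin, Neeman, and Vervoort (2003) show that Blackwell determinacy in $L(\mathbb R)$ implies ordinary determinacy there. The assumption therefore has the consistency strength of infinitely many Woodin cardinals. It is false in the model of Theorem 2 when the ground model is $L$.

### 3.2 *Non-manipulable tests*

Shmaya's non-manipulable test modifies one of Dekel and Feinberg (2006). The implication from (i) to (iii) in Theorem 1 is that construction applied to a coanalytic set. The null sets in the proof of Theorem 4(b) adapt those of Olszewski and Sandroni (2009), whose inspector sees the expert's entire rule. Fortnow and Vohra (2009) and Hu and Shmaya (2013) obtain non-manipulability by limiting the expert's computing power, which is unlimited here.

### 3.3 *Set theory*

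Capacitability beyond the analytic sets is an old subject. See Busch (1979) and, for subadditive capacities and Solovay's model, Zapletal (2008, Section 4.3). Lemma 3 belongs to this tradition, and I do not claim the general phenomenon as new. Its direct proof combines Choquet's capacitability construction, Solovay's (1970) use of generic reals, and the argument for Lévy's zero–one law in Shafer, Vovk, and Takemura (2012).

The use of an ultrafilter to turn convergence in probability into almost sure convergence, in Theorem 3, goes back to Mokobodzki (1968).

## 4. Supermartingales and generic plays

### *Betting against the expert*

Fix $\delta>0$ and positive numbers $\eta_n$ with $\prod_n(1+\eta_n)\le1+\delta$. By compactness of the simplex, there are finite sets $G_n$ of rational predictions with full support such that every $q\in\Delta(S)$ satisfies
$$q[x]\le(1+\eta_n)\,p[x]\quad\text{for all }x\in S\tag{2}$$
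for some $p\in G_n$.

A *play* is an element of the compact space $Z=\prod_n(G_n\times S)$. A *position* $h$ is a finite initial segment of a play, and $|h|$ is its number of periods. A *policy* is a prediction rule whose period-$n$ predictions lie in $G_n$. Let $P_{f,h}$ be the law of the play that begins with $h$, after which predictions follow the policy $f$ and outcomes are drawn according to the predictions. Write $P_f=P_{f,e}$. An asterisk denotes outer measure.

A *supermartingale* is a function $V$ from positions to $[0,\infty)$ such that
$$\sum_{x\in S}p[x]\,V(h,p,x)\le V(h)\quad\text{for all }h\text{ and all }p\in G_{|h|}.$$
Since predictions have full support, a countable sum of supermartingales is a supermartingale whenever the sum is finite at $e$.

**Lemma 1.** *For every supermartingale $V$ there is a strategy $\xi$, concentrated on policies, such that for every realization $s$ and every $t>0$, the play $z=(f^s,s)$ satisfies*
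$$\xi\Big(\sup_nV(z|_n)\ge t\Big)\le(1+\delta)V(e)/t.$$

*Proof.* Let $|h|=n$. By (2), for every $q\in\Delta(S)$ some $p\in G_n$ satisfies $\sum_xq[x]V(h,p,x)\le(1+\eta_n)V(h)$. The minimax theorem gives a lottery $\lambda_h$ on $G_n$ with
$$\sum_p\lambda_h[p]\,V(h,p,x)\le(1+\eta_n)V(h)\quad\text{for all }x\in S.$$
Draw a prediction from $\lambda_h$ independently for every position $h$. These draws determine a policy recursively. Let $\xi$ be its law. For fixed $s$, the process $V(z|_n)/\prod_{i<n}(1+\eta_i)$ is a nonnegative supermartingale in the usual sense, and the maximal inequality gives the bound. □

Call $E\subseteq Z$ *negligible* if $P_f^*(E)=0$ for every policy $f$. A supermartingale *covers* $E$ if it is unbounded along every play in $E$.

**Lemma 2.** *Let $T$ accept the truth with probability $1-\epsilon$, and let $R\subseteq Z$ be the set of plays that fail. Suppose that every negligible set of the form $R\cap B$, with $B$ Borel, is covered by a supermartingale. Then $T$ is $(1+\delta)(\epsilon+\delta)$-manipulable.*

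*Proof.* Put $V(h)=\sup_fP^*_{f,h}(R)$, so that $V(e)\le\epsilon$. Given $h$, $p\in G_{|h|}$, and policies $(f_x)_{x\in S}$, paste them into a policy $f$ that predicts $p$ at $h$ and follows $f_x$ after outcome $x$. Outer measure is additive over disjoint cylinders, so
$$P^*_{f,h}(R)=\sum_xp[x]\,P^*_{f_x,(h,p,x)}(R).$$
Taking suprema shows that $V$ is a supermartingale.

Let $E=\{z\in R:\sup_nV(z|_n)<1\}$. Fix a policy $f$ and a Borel set $A\supseteq R$ with $P_f(A)=P_f^*(R)$. For every position $h$ of positive $P_f$-probability,
$$P_f(A\mid h)=P^*_{f,h}(R)\le V(h).$$
By Lévy's zero–one law, $V(z|_n)\to1$ for $P_f$-almost every $z\in A$. Hence $E$ is negligible.

Let $W$ cover $E$, scaled so that $W(e)\le\delta$. Then $\sup_n(V+W)(z|_n)\ge1$ for every $z\in R$. Apply Lemma 1 to $V+W$ with $t=1$. □

Since $\delta$ was arbitrary, the manipulation principle reduces to covering negligible sets.

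### *Generic plays*

Jech (2003) is a reference for the set theory used below. The next lemma says that a generic play that defeats all the gamblers of an inner model has enough companions to fill a set of positive probability.

**Lemma 3.** *Let $M$ be an inner model of ZFC that contains the sequence $(G_n)$. Let $\mathbb B$ be a complete Boolean algebra in the sense of $M$, and suppose that only countably many subsets of $\mathbb B$ belong to $M$. Suppose that $b_0\ne0$ forces over $M$ that $\dot z$ is a play along which every supermartingale of $M$ is bounded.*

*Then there are a compact set $K\subseteq Z$ and a policy $f$ such that $P_f(K)>0$, and every $z\in K$ equals $\dot z^H$ for some $M$-generic filter $H\ni b_0$.*

*Proof.* Steps 1–3 take place in $M$. Let $\|h\|$ be the Boolean value of "$\dot z$ extends $h$." For $b\le b_0$, say that a supermartingale $V$ *insures* $(b,h)$ if $b\wedge\|h\|$ forces that $V(\dot z|_n)\ge1$ for some $n\ge|h|$. Put
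$$\gamma_b(h)=\inf\{V(h):V\text{ insures }(b,h)\}.$$
Then $0\le\gamma_b\le1$, and $\gamma_b$ is nondecreasing in $b$.

Each $\gamma_b$ is a supermartingale. Indeed, if $V$ insures $(b,h)$, then either $V(h)\ge1$, or $V$ insures $(b,h')$ for every immediate successor $h'$ of $h$. In both cases $\sum_xp[x]\gamma_b(h,p,x)\le V(h)$.

*Step 1: $\gamma_{b_0}(e)>0$.* Otherwise choose $V_k$ insuring $(b_0,e)$ with $V_k(e)\le4^{-k}$. Then $b_0$ forces that $\sum_k2^kV_k$ is unbounded along $\dot z$, contrary to the hypothesis.

*Step 2: every $b\le b_0$ forces $\sup_n\gamma_b(\dot z|_n)=1$.* Fix a rational $r\in(0,1)$. For each $h$ with $\gamma_b(h)<r$, choose $V_h$ insuring $(b,h)$ with $V_h(h)=r$, adding a constant if necessary.

Define a supermartingale $W$ in rounds. The first round starts at $e$, with $W(e)=1$. Suppose a round starts at $h$.

- If $\gamma_b(h)\ge r$, keep $W$ constant on all extensions of $h$.
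- Otherwise put $W(h')=W(h)V_h(h')/r$ on extensions $h'$ of $h$, up to and including the first one with $V_h(h')\ge1$. The next round starts there.

Consider a generic extension by a filter containing $b$, and suppose that $\gamma_b(z|_n)<r$ for all $n$, where $z$ is the value of $\dot z$. Every round along $z$ ends, because $V_h$ insures $(b,h)$. Each round multiplies $W$ by at least $1/r$. So $W$ is unbounded along $z$, which is impossible. This proves Step 2.

*Step 3: if $D\subseteq\mathbb B\setminus\{0\}$ is dense and $b\le b_0$, then*
$$\gamma_b(e)=\sup\{\gamma_{b_F}(e):F\subseteq D\text{ finite}\},\qquad b_F=b\wedge\bigvee F.$$
Let $V=\sup_F\gamma_{b_F}$. As the supremum of a bounded directed family of supermartingales, $V$ is a supermartingale. By Step 2, each $b_F$ forces $\sup_nV(\dot z|_n)=1$. The join of the $b_F$ is $b$, so $b$ forces this too. Hence $V/r$ insures $(b,e)$ for every $r\in(0,1)$, and $\gamma_b(e)\le V(e)$. The reverse inequality follows from monotonicity.

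*Step 4: the compact set.* Now leave $M$. List the dense subsets of $\mathbb B\setminus\{0\}$ that belong to $M$ as $D_0,D_1,\dots$, and fix $0<\theta<\gamma_{b_0}(e)$. By Step 3 we can successively choose finite sets $F_k\subseteq D_k$ so that
$$b_{k+1}=b_k\wedge\bigvee F_k\quad\text{satisfies}\quad\gamma_{b_{k+1}}(e)>\theta.$$
Let $K_k$ be the set of plays $z$ whose initial segment $h=z|_k$ satisfies $b_k\wedge\|h\|\ne0$. These clopen sets decrease. Let $K$ be their intersection.

The function $h\mapsto\max_fP_{f,h}(K_k)$ is a supermartingale. It is computed by backward induction from finitely many rational numbers, so it belongs to $M$. It insures $(b_k,e)$, because $b_k$ forces $\dot z\in K_k$. Hence some policy $f_k$ has $P_{f_k}(K_k)>\theta$.

The space of policies is compact, and $f\mapsto P_f(K_j)$ is continuous for each $j$. A cluster point $f$ of $(f_k)$ therefore has $P_f(K_j)\ge\theta$ for all $j$. Thus $P_f(K)\ge\theta$.

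Finally, let $z\in K$ and $h_k=z|_k$. The elements $b_k\wedge\|h_k\|$ are nonzero and decreasing, so they lie in an ultrafilter $H$ on $\mathbb B$. Since $H$ contains the finite join $\bigvee F_k$, it meets $D_k$. So $H$ is $M$-generic, $b_0\in H$, and $\dot z^H=z$. □

## 5. Proof of Theorem 1

I use two classical facts (Jech 2003, Chapter 25).

- By Shoenfield's theorem, a $\mathbf\Sigma^1_2$ statement has the same truth value in the universe and in any inner model that contains its parameters.
- Statement (iii) holds if and only if $\omega_1$ is inaccessible in $L[a]$ for every real $a$ (Solovay 1969). This equivalence is provable in ZF + DC.

That (ii) implies (i) is immediate.

**(i) implies (iii).** Suppose (iii) fails. Then there is an uncountable coanalytic set $C\subseteq S^{\mathbb N}$ with no nonempty perfect subset. Following Shmaya, fail the expert exactly when
$$s\in C\quad\text{and}\quad\prod_np_n[s_n]=0.\tag{3}$$
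The pass set is analytic. A rule $f$ fails precisely over the points of $C$ that are not atoms of $\mu_f$. This set is measurable. If it had positive measure, it would contain an uncountable compact set, and hence a nonempty perfect set. So the test accepts the truth with probability 1.

Given $\xi$, the measure $\int\mu_f\,\xi(df)$ has countably many atoms. Choose $s\in C$ that is not one of them. Then $\mu_f(\{s\})=0$ for $\xi$-almost every $f$, so $\xi$ is caught over $s$. Thus the test screens. This argument needs only ZF + DC.

**(iii) implies (ii).** By Lemma 2 it suffices to cover every negligible $\mathbf\Sigma^1_2$ set $E\subseteq Z$. Let the real $a$ code the sets $G_n$ and the parameter of a $\mathbf\Sigma^1_2$ formula $\varphi$ defining $E$. Put $M=L[a]$.

Let $\mathbb B$ be the complete Boolean algebra of $M$ that collapses the reals of $M$ to a countable set. Since $\omega_1$ is inaccessible in $M$, only countably many subsets of $\mathbb B$ belong to $M$. In particular, an $M$-generic filter $H_0$ exists. In $M[H_0]$, list the supermartingales of $M$ as $V_0,V_1,\dots$ and put
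$$W=\sum_i\frac{2^{-i}\,V_i}{1+V_i(e)}.\tag{4}$$

Suppose $W$ does not cover $E$. Then "some play satisfies $\varphi$ and keeps $W$ bounded" is a true $\mathbf\Sigma^1_2$ statement, so it holds in $M[H_0]$. Every $V_i$ is bounded along a witness. Hence there are a name $\dot z$ and a condition $b_0\in H_0$ that meet the hypothesis of Lemma 3, with $b_0$ also forcing $\varphi(\dot z)$.

Let $K$ and $f$ be given by the lemma. Every $z\in K$ satisfies $\varphi$ in some $M[H]$, so it belongs to $E$ by Shoenfield's theorem. Thus $P_f^*(E)\ge P_f(K)>0$, a contradiction. □

*Remark 1.* The undecidability already appears in one explicit test. In (3), take $C$ to be the largest lightface $\Pi^1_1$ set with no nonempty perfect subset. This set is countable exactly when $\omega_1^L$ is countable (Kechris 1975). If it is uncountable, the test screens. If it is countable, a rule with an atom at each of its points passes over every realization.

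## 6. Proof of Theorem 2

Let $\kappa$ be inaccessible in a model $N$ of ZFC, and let $N[G]$ be the extension by the Lévy collapse $\mathrm{Col}(\omega,{<}\kappa)$. Call an intermediate model *small* if it is a generic extension of $N$ by a forcing of size less than $\kappa$. I use the following facts (Solovay 1970; Jech 2003, Chapter 26).

- In $N[G]$ we have $\kappa=\omega_1$, and $\kappa$ is inaccessible in every small model.
- If $M$ is small, every real of $N[G]$ lies in a generic extension of $M$ by a complete Boolean algebra of size less than $\kappa$. Every such extension within $N[G]$ is small.
- If $M$ is small, a statement with parameters in $M$ holds in $N[G]$ if and only if $M$ satisfies that $\mathrm{Col}(\omega,{<}\kappa)$ forces it.

**(a)** Work in $N[G]$. By Lemma 2 it suffices to cover a negligible set $E=\{z\in Z:\varphi(z)\}$, where $\varphi$ has real and ordinal parameters. Choose a small model $M$ containing these parameters and the sequence $(G_n)$. The supermartingales of $M$ form a countable set, so we can define $W$ by (4).

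Suppose $W$ is bounded along some $z_0\in E$. Write $z_0=\dot z^{H_0}$, where $H_0$ is $M$-generic for a complete Boolean algebra $\mathbb B\in M$ of size less than $\kappa$. Only countably many subsets of $\mathbb B$ belong to $M$. By the third fact, applied to $M[H_0]$, some $b_0\in H_0$ forces both of the following:

- $\dot z$ is a play along which every supermartingale of $M$ is bounded;
- $\mathrm{Col}(\omega,{<}\kappa)$ forces $\varphi(\dot z)$.

Let $K$ and $f$ be given by Lemma 3. Each $z\in K$ equals $\dot z^H$ for an $M$-generic filter $H\ni b_0$ in $N[G]$. The third fact, applied to $M[H]$, gives $z\in E$. So $E$ is not negligible, a contradiction. Hence $W$ covers $E$.

The model $L(\mathbb R)$ of $N[G]$ satisfies ZF + DC, and each of its elements is definable from reals and ordinals. For a given test, accepting the truth and being manipulable are statements that quantify only over objects coded by reals. They therefore mean the same in $L(\mathbb R)$ as in $N[G]$. This proves (a).

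**(b)** By (a), consistency of the first theory implies that of the second. The second theory implies the third. By Section 5, the third implies statement (iii) of Theorem 1. So it implies that $\omega_1$ is inaccessible in $L$, which is then a model of the first theory. □

## 7. Proof of Theorem 3

This section uses only ZF + DC. Let $u$ range over the binary histories that are empty or end in 1, and let $k(u)$ be the number of 1's in $u$. For a realization $s$ write $u_k=s|_{n_{k-1}+1}$ whenever this is defined, so that $k(u_k)=k$. For a measure $\nu$, let $\nu[u]$ be the probability that the realization extends $u$.

For a rule $f$ and $n\ge|u|$, let $\pi_f(u,n)$ be the product of the probabilities that $f$ assigns, after $u$, to 0's in periods $|u|,\dots,n-1$ and a 1 in period $n$. Put $\pi_f(u,n)=0$ for $n<|u|$. The left side of (1) is $\pi_f(u_k,n_k)$. We have
$$\sum_n\pi_f(u,n)\le1\ \text{ for every }u,\qquad\sum_{u:\,k(u)=k}\mu_f[u]\le1\ \text{ for every }k.\tag{5}$$

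A *timetable* is a function $g$ that assigns to each $u$ an integer $g(u)\ge|u|$.

**Lemma 4.** *For every strategy $\xi$ there is a timetable $g_\xi$ with the following property. Over every realization, with $\xi$-probability 1, all but finitely many of the periods $n_k$ that satisfy $n_k\ge g_\xi(u_k)$ are surprises.*

*Proof.* By (5), $\pi_f(u,n)\to0$ as $n\to\infty$, for every $f$ and $u$. So we can choose $g_\xi(u)$ such that
$$\xi\big(\pi_f(u,n)>2^{-k(u)}\big)\le2^{-k(u)}\quad\text{for all }n\ge g_\xi(u).$$
Now apply the Borel–Cantelli lemma. □

**The test accepts the truth.** Fix a rule $f$. The $\mu_f$-probability that period $n$ is a surprise is
$$a_n=\sum_u\mu_f[u]\,\pi_f(u,n)\,\mathbf 1\{\pi_f(u,n)\le2^{-k(u)}\}.$$
Each term tends to 0 as $n\to\infty$. It is bounded by $\mu_f[u]2^{-k(u)}$, and by (5) these bounds sum to at most 2. Hence $a_n\to0$.

Partition $\mathbb N$ into consecutive finite intervals $I_0,I_1,\dots$ with $a_n\le2^{-j}$ on $I_j$. Since $U$ is a Q-point, some $c\in U$ meets each $I_j$ at most once, and so $\sum_{n\in c}a_n<\infty$. Thus, on a Borel set of $\mu_f$-probability 1, only finitely many surprises lie in $c$. On that set the set of surprises is not in $U$, and $f$ passes.

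**Every strategy is caught.** Fix $\xi$. Choose $0=m_0<m_1<\cdots$ such that $m_{j+1}\ge g_\xi(u)$ whenever $|u|\le m_j$. Put $J_j=[m_j,m_{j+1})$.

Take $c\in U$ that meets each $J_j$ at most once. Either the union of the even-numbered intervals or the union of the odd-numbered ones belongs to $U$. By shrinking $c$, we may therefore assume that it meets no two adjacent intervals.

Let $s$ be the indicator sequence of $c$. If $k\ge1$ and $n_{k-1}\in J_j$, then $|u_k|\le m_{j+1}$, and so
$$n_k\ge m_{j+2}\ge g_\xi(u_k).$$
By Lemma 4, with $\xi$-probability 1 all but finitely many elements of $c$ are surprises. The set of surprises then belongs to $U$. So $\xi$ is caught over $s$.

**The consistency statement.** Let $L(\mathbb R)$ be the model of Theorem 2, and add an ultrafilter $U$ by forcing with the infinite subsets of $\mathbb N$ modulo finite sets. This forcing is countably closed, so it preserves DC and adds no reals. Given a partition into finite sets, every infinite set has an infinite subset that meets each piece at most once. By genericity, $U$ is a Q-point, so $T_U$ screens in $L(\mathbb R)[U]$. Di Prisco and Todorcevic (1998) prove that in $L(\mathbb R)[U]$ every uncountable set of reals contains a nonempty perfect set. □

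## 8. Proof of Theorem 4

**(a)** Let $A$ be the pass set. I use standard facts from Kechris (1995). There is a Borel map $\tau$ from pairs $(p,s)$ to trees on $\mathbb N$ such that $(p,s)\in A$ exactly when $\tau(p,s)$ is ill-founded. For a tree $t$, let $A_t$ be the set of pairs $(p,s)$ for which there is a strictly monotone map from $t$ into $\tau(p,s)$. Then:

- the relation $(p,s)\in A_t$ is analytic in $(t,p,s)$;
- if $t$ is ill-founded, then $A_t=A$;
- if $t$ is well-founded, then $A_t$ is a Borel set containing $A$, since its complement consists of the pairs for which $\tau(p,s)$ is well-founded with rank below that of $t$.

Let $Y$ be the set of trees $t$ for which there is a strategy $\xi$ such that
$$\big\{s:\ \xi\big((f^s,s)\in A_t\big)\ge1-\epsilon-\delta\big\}\quad\text{is comeager.}$$
Analytic relations remain analytic under the quantifier "with $\xi$-probability at least $r$," jointly in $\xi$, and under the quantifier "for comeager many" (Kechris 1995, Theorems 29.26 and 29.22). So $Y$ is analytic.

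If $t$ is well-founded, the Borel test with pass set $A_t$ accepts the truth with probability $1-\epsilon$. By Shmaya's Theorem 1, $t\in Y$. But the set of well-founded trees is not analytic. Hence $Y$ contains an ill-founded tree $t$. Since $A_t=A$, this proves (a).

**(b)** Use the notation of Section 7. A timetable $g$ *dominates* $g'$ if $g(u)\ge g'(u)$ for all but finitely many $u$. Any countable set of timetables is dominated by a single one.

Using the continuum hypothesis, well-order the timetables in type $\omega_1$. For each timetable $g'$, let $d(g')$ be the first timetable that dominates $g'$ and all its predecessors. Let $\mathcal G$ be the range of $d$. Every timetable is dominated by some member of $\mathcal G$, and by all but countably many members.

For a timetable $g$, define the Borel sets
$$C_g=\{s:\ n_k=g(u_k)\text{ for infinitely many }k\},$$
$$R_g=\{(p,s):\ \text{for infinitely many }k,\ n_k=g(u_k)\text{ and }n_k\text{ is a surprise}\}.$$
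The set $C_g$ is a dense $G_\delta$. Let the test fail the expert exactly on $R=\bigcup_{g\in\mathcal G}R_g$.

*Every strategy is caught generically.* Given $\xi$, choose $g\in\mathcal G$ that dominates $g_\xi$. By Lemma 4, $\xi$ is caught over every $s\in C_g$.

*The test is universally measurable.* Let $P$ be any Borel probability measure on pairs $(p,s)$, and let $\nu$ be its marginal on realizations. Let $X(u,m)$ be the event that $s$ extends $u$, contains a further 1, and has its next 1 in period $m$ or later. As $m\to\infty$, these events decrease to the empty set. So there is a timetable $g_\nu$ with
$$\nu\big(X(u,g_\nu(u))\big)\le2^{-k(u)}\nu[u]\quad\text{for all }u.$$
By the Borel–Cantelli lemma, the set
$$N_\nu=\{s:\ n_k\ge g_\nu(u_k)\text{ for infinitely many }k\}$$
is $\nu$-null. It contains $C_g$ whenever $g$ dominates $g_\nu$. Thus $R$ is the union of countably many sets $R_g$ and a subset of a $P$-null set, and it is $P$-measurable.

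*The test accepts the truth.* Let $P$ be the law of $(f^s,s)$ under $\mu_f$. For fixed $g$ and $k$, the probability that $n_k=g(u_k)$ and $n_k$ is a surprise is
$$\sum_{u:\,k(u)=k}\mu_f[u]\,\pi_f(u,g(u))\,\mathbf 1\{\pi_f(u,g(u))\le2^{-k}\}\le2^{-k}.$$
So $P(R_g)=0$ for every $g$. The preceding paragraph then gives $P(R)=0$.

*Definability.* If every real is constructible, use Gödel's well-order. It is $\mathbf\Delta^1_2$, and quantification over its initial segments preserves $\mathbf\Delta^1_2$ relations (Jech 2003, Chapter 25). The graph of $d$ is then $\mathbf\Delta^1_2$. So $\mathcal G$ and $R$ are $\mathbf\Sigma^1_2$, and the pass set is $\mathbf\Pi^1_2$. □

## 9. Conclusions

Manipulability needs much less than determinacy. For inspections that allow a defense, or an objection followed by a reply, it is equivalent to the perfect set property for coanalytic sets. For arbitrary inspections, in ZF + DC, it has the consistency strength of one inaccessible cardinal. Granted that consistency, it does not follow from the perfect set property for all sets.

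I leave two questions open. Does ZFC alone provide a universally measurable one-period test that screens generically? And can every free ultrafilter be used, in ZF + DC, to build a test that screens?
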